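# When Are Inconsistent Preferences Rankable After All? Sharp Thresholds for Generalised Preferential Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the inconsistencies described by the *generalised preferential Gaussian processes* (GPGP) of Chau et al. (2022) rule out an underlying ranking. Cycles can appear even when a utility decides every duel, because some item covariates are hidden or because users differ. We determine when this is an exact explanation. On $[0,1]^d$, add a GPGP with a Matérn base kernel of smoothness $\nu$ and lengthscale $\ell\le1$ to any bounded utility. The resulting win probabilities have a positive chance of being those of one ranking with hidden covariates if and only if $\nu>d/2$. They have a positive chance of being those of a crowd of rankings if and only if $\nu>d/4$. Above these thresholds, and for the RBF kernel, a second transition occurs at amplitudes of order $\ell^{d}$ and $\ell^{d/2}$ respectively. Strictly below them, we find the exponent at which the unexplained part vanishes with the amplitude. In contrast, hidden covariates explain a whole ball of the reproducing kernel Hilbert space (RKHS) for each of these kernels. When duels are sampled uniformly and the hidden variables are redrawn each time, the thresholds also mark which violations of rankability can be detected from data.

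## 1 Introduction

Records of pairwise choices often contain cycles, and it is tempting to conclude that the items cannot be ranked. However, consider three types of animal whose strength on a given day is drawn uniformly from $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. The stronger animal always wins. An observer who records only the type finds that the first beats the second, the second beats the third, and the third beats the first, each with probability $5/9$. The cycle was created by leaving out a covariate. Pooling the choices of several consistent users can have the same effect.

Chau et al. (2022) introduced GPGP to model preferences which no utility of the observed covariates can produce. They found that it predicts better than the utility-based model, and took this as support for the conjecture that rankability is routinely violated in practice. They also suggested that latent structure may be responsible. This leaves a basic question open: which of the preferences that GPGP describes are inconsistent in themselves, and which are rankings seen through incomplete data?

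We answer this question for the Matérn and RBF base kernels. There are three contributions.

1. We give the phase diagram for a GPGP added to a bounded utility on $[0,1]^d$ (Theorem 1). An exact explanation by hidden covariates is possible precisely when $\nu>d/2$, and by a crowd precisely when $\nu>d/4$. The critical cases are settled. We also locate the amplitude at which each explanation breaks down and, strictly below the smoothness thresholds, the exponent of the unexplained part.

2. We show that every bounded utility model lies in the *interior* of the set of hidden rankings, measured by a factorisation quasi-norm (Theorem 2). For Matérn and RBF kernels on $\mathbb R^d$, this interior contains an RKHS ball around the utility model (Theorem 3).

3. We show that these are the limits of inference from uniformly sampled duels, when hidden variables are redrawn at each duel (Theorem 4). A preference either agrees almost everywhere with a hidden ranking, and then no sample size helps, or it is detected by one universal test.

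Section 2 sets up the problem and discusses related work. Section 3 defines hidden rankings and states the results. Section 4 works through examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

Items are described by covariates in a Borel set $\mathcal X\subseteq\mathbb R^d$. In a duel, $x$ beats $y$ with probability $\sigma(g(x,y))$, where $\sigma$ is the logistic function and $g$ is skew-symmetric. We work with the *advantage*
$$a_g(x,y)=2\sigma(g(x,y))-1=\tanh\big(g(x,y)/2\big),$$
which is the probability of winning minus the probability of losing.

The preferential Gaussian process (PGP) of Chu and Ghahramani (2005) takes $g(x,y)=f(x)-f(y)$ for a utility $f$. GPGP instead places on $g$ a centred Gaussian prior with covariance
$$k_E\big((x,y),(x',y')\big)=k(x,x')k(y,y')-k(x,y')k(y,x'),$$
where $k$ is a base kernel. This kernel goes back to Pahikkala et al. (2010). Its universality was proved by Waegeman et al. (2012) and extended by Chau et al. (2022). Each $h$ in the RKHS $\mathcal H_{k_E}$ has the form $h(x,y)=\langle k(\cdot,x),S_hk(\cdot,y)\rangle$ for a skew-symmetric operator $S_h$ on $\mathcal H_k$, with $\|S_h\|_{\rm HS}=\sqrt2\,\|h\|_{\mathcal H_{k_E}}$.

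Recent tests of rankability (Singh and Davidov, 2026; Luo and Liu, 2026) take a single score per item as the reference model. Choice theory has long used a broader one. Block and Marschak (1960) asked which choice probabilities come from random utilities, and Suck (2002) studied the case of independent utilities. Regenwetter et al. (2011) argued that much reported intransitivity is compatible with mixtures of rankings. Related explanations have been pursued for hidden context in human feedback (Siththaranjan et al., 2024) and for the preferences of language models (Chawla et al., 2026).

The closest mathematical results concern finitely many items. Every tournament is the majority relation of a set of voters (McGarvey, 1953) and of a set of independent dice (Moon and Moser, 1967; Angel and Davis, 2017; Akin, 2019). Alon (2002) showed that voters can realise every tournament on $n$ items with a margin of order $n^{-1/2}$, and no more. Our amplitude threshold for crowds is a Gaussian counterpart of his result. The GPGP question requires matching *all* win probabilities on a continuum, at all scales at once. To our knowledge, no threshold for this problem was known.

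We borrow several ideas. The construction for crowds uses the rounding of Krivine (1979). Connections between rankings and Grothendieck-type norms appear in Charikar et al. (2007), and smoothness criteria for such norms go back to Birman and Solomyak (1977). Our impossibility proofs use the dyadic splitting of rankings from Fernandez de la Vega (1983) and the coding of Lipschitz functions from Kolmogorov and Tikhomirov (1959). A counting argument for tournaments of random dice is used by Sah and Sawhney (2023).

## 3 Methodology

### 3.1 Hidden rankings

**Definition 1 (hidden rankings).** Let $Z,Z'$ be independent and uniform on $[0,1]$. The class $\mathcal R_1$ of advantages that are *rankable with hidden covariates* consists of the functions
$$a(x,y)=\mathbb E\operatorname{sgn}\big(u(x,Z)-u(y,Z')\big)$$
with $u$ measurable. The class $\mathcal R_2$ of *crowd-rankable* advantages consists of the functions
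$$a(x,y)=\mathbb E\operatorname{sgn}\big(u(W,x,Z)-u(W,y,Z')\big),$$
where the user $W$ is independent of $Z,Z'$ and takes values in a standard Borel space.

In both cases the higher utility wins, and ties are broken by a fair coin. Clearly $\mathcal R_1\subseteq\mathcal R_2$.

Only the law $\mu_x$ of $u(x,Z)$ matters in $\mathcal R_1$. The definition therefore covers hidden covariates of any dimension, with a distribution that may depend on $x$. It also covers the PGP likelihood with hidden covariates, because logistic noise is the difference of two independent Gumbel variables.

The direction of preferences alone says nothing about membership of these classes.

**Proposition 1.** *For every continuous skew-symmetric $g$ there is $a\in\mathcal R_1$ with $\operatorname{sgn}a(x,y)=\operatorname{sgn}g(x,y)$ for all $x,y$.*

Thus neither cycles nor the absence of a Condorcet winner can refute a hidden ranking. Any evidence must come from the values of the win probabilities.

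### 3.2 Sharp thresholds for GPGP

Let $\mathcal X=[0,1]^d$ and $k(x,y)=k_0((x-y)/\ell)$, with $0<\ell\le1$ and $k_0(0)=1$. The kernel $k_0$ is either Matérn with smoothness $\nu\in(0,\infty)$, so that its spectral density satisfies
$$\hat k_0(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2},$$
or RBF, which we denote by $\nu=\infty$. Let $h$ be the continuous version of $\mathrm{GP}(0,k_E)$. Fix a measurable utility $f$ with $|f|\le\Lambda$ and an amplitude $\varepsilon>0$, and set
$$g(x,y)=f(x)-f(y)+\varepsilon h(x,y).\tag{1}$$
Taking $f=0$ gives the pure GPGP. We measure the unexplained part of the preferences by
$$\Delta_p=\inf_{b\in\mathcal R_p}\|a_g-b\|_{L^1(\mathcal X\times\mathcal X)}.$$

**Theorem 1 (phase diagram).** *Let $p\in\{1,2\}$. The constants below depend only on $d,\nu,\Lambda$ and on any subscript.*

**(a) Smoothness.** *Fix any $\varepsilon$ and $\ell$. If $\nu>d/(2p)$, then $a_g\in\mathcal R_p$ with positive probability. If $\nu\le d/(2p)$, then $\Delta_p>0$ almost surely.*

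**(b) Amplitude.** *Let $\nu>d/(2p)$ and $\varepsilon\le1$. Then $a_g\in\mathcal R_p$ with probability at least*
$$1-C\big(\varepsilon\ell^{-d/p}\big)^{1/2}.$$
*Conversely, for every $\eta>0$ there are $c_\eta,C_\eta>0$ such that $\varepsilon\ell^{-d/p}\ge C_\eta$ implies $\mathbb P(\Delta_p\ge c_\eta\varepsilon)\ge1-\eta$.*

**(c) Unexplained part.** *Let $\nu<d/(2p)$ and fix $\ell$. As $\varepsilon\to0$,*
$$\frac{\log\Delta_p}{\log\varepsilon}\longrightarrow\frac{d}{d-2p\nu}\quad\text{in probability.}$$

Part (b) describes an abrupt change. Well below the critical amplitude, the win probabilities are reproduced exactly at every pair. Well above it, the best hidden ranking has an error of the same order as the whole GPGP term. The exponent in (c) exceeds one, so at small amplitude even a rough GPGP is mostly explained.

The exponents can be understood by counting. On $n$ items, a member of $\mathcal R_p$ can be described to accuracy $\delta$ with $O(n\delta^{-p})$ bits. On a fine grid of $n$ items, the GPGP term contains about $n^2/2$ independent Gaussian components of size $\varepsilon n^{-2\nu/d}$. An explanation is therefore impossible once this size is much larger than $n^{-1/p}$.

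At $\nu=d/(2p)$ the two sizes have the same order, and this count does not exclude small $\varepsilon$. For that case we show that each *fixed* hidden ranking has descriptions asymptotically shorter than the worst case.

### 3.3 Stability of rankability and the RKHS

The explanations in Theorem 1 come from a deterministic result. For $p\in\{1,2\}$, define
$$N_p(b)=\inf\Big\{\sup_x\|\alpha(x)\|_p\,\sup_y\|\beta(y)\|_p\;:\;b(x,y)=\sum_s\alpha_s(x)\beta_s(y)\Big\},$$
where the sums are countable and the functions $\alpha_s,\beta_s$ are measurable.

**Theorem 2 (utility models are interior points).** *There is $c_\Lambda>0$, depending only on $\Lambda$, with the following property. If $f$ is measurable with $|f|\le\Lambda$, and $h$ is skew-symmetric with $N_p(h)\le c_\Lambda$, then $g(x,y)=f(x)-f(y)+h(x,y)$ satisfies $a_g\in\mathcal R_p$.*

Neither the dimension nor the smoothness of $f$ plays a role here. The next result gives the frequentist counterpart of Theorem 1.

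**Theorem 3 (the RKHS is explained).** *Let $h\in\mathcal H_{k_E}$.*

**(a)** *If $k$ is continuous and $k(x,x)\le1$, then $N_2(h)\le\|S_h\|_{\rm op}$ and $N_1(h)\le\|S_h\|_{\rm tr}$.*

**(b)** *If $k$ is a Matérn or RBF kernel on $\mathbb R^d$, of any smoothness and lengthscale and with $k(x,x)=1$, then $N_1(h)\le C_{d,\nu}\|h\|_{\mathcal H_{k_E}}$.*

By Theorem 2, every element of this universal RKHS, once scaled down enough, comes from one ranking with hidden covariates. This holds even for $\nu\le d/2$, where no such explanation exists for draws from the prior.

### 3.4 What data can reveal

Suppose we observe $N$ independent duels between uniformly distributed pairs in $[0,1]^d$, with a measurable advantage $a$. Under a hidden ranking, this means that $W,Z,Z'$ are redrawn at each duel. A test of $\mathcal R_p$ is *valid* at level $\alpha$ if it rejects with probability at most $\alpha$ for every $a\in\mathcal R_p$.

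**Theorem 4 (testability).** *Fix $p\in\{1,2\}$ and $\alpha\in(0,1)$.*

**(a)** *If $a$ is at $L^1$ distance zero from $\mathcal R_p$, it equals a member of $\mathcal R_p$ almost everywhere. Every valid test then has power at most $\alpha$, for every $N$.*

**(b)** *There is a valid test whose power tends to one, as $N\to\infty$, against every $a$ at positive distance from $\mathcal R_p$.*

## 4 Examples

**Common kernels.** Theorem 1(a) gives the covariate dimensions in which the prior assigns positive probability to each explanation.

| Base kernel | Hidden covariates | Crowd of rankings |
|---|---|---|
| Matérn $1/2$ | never | $d=1$ |
| Matérn $3/2$ | $d\le2$ | $d\le5$ |
| Matérn $5/2$ | $d\le4$ | $d\le9$ |
| RBF | all $d$ | all $d$ |

After finitely many duels, the posterior has a positive density with respect to the prior, so the same table applies to it. With a Matérn $5/2$ kernel and five covariates, for instance, hidden covariates have posterior probability zero whatever the data.

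**Comparing GPGP with PGP.** Take the RBF kernel, $f=0$ and $\varepsilon\ll\ell^d$. Almost surely $h(x,y)+h(y,z)+h(z,x)\ne0$ at any three given distinct items, so the PGP likelihood is misspecified. The cycles of $g$ are also the same at every amplitude. Nevertheless, with high probability the duels have exactly the law of a single ranking with hidden covariates. A failure of PGP therefore does not by itself establish that the items cannot be ranked.

**Clusters of comparable items.** Chau et al. (2022) consider
$$g=\sum_l(f_l\otimes e_l-e_l\otimes f_l),$$
where the $e_l$ indicate disjoint clusters and $f_l$ vanishes outside cluster $l$. Each of the vectors $(f_l(x))_l$ and $(e_l(x))_l$ has at most one nonzero entry, so $N_1(g)\le4\sup_{l,x}|f_l(x)|$. If the utilities are below a universal constant, one ranking with hidden covariates explains this model, however many clusters there are.

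## 5 Conclusion and Discussion

We have determined when the preferences generated by a Matérn or RBF GPGP exclude an underlying ranking. They do so when they are rough enough, or when they are strong relative to their lengthscale. Hidden covariates and crowds have different thresholds. For $d/4<\nu\le d/2$ and small amplitude, with high probability a crowd explains the preferences exactly while no single ranking does. The conjecture that rankability often fails thus has a weak form, in which no utility of the observed covariates fits, and a strong form, in which no hidden ranking fits. Comparing GPGP with PGP addresses the weak form only.

Our constants depend on $d$ and are not optimised, so we draw no conclusion about any particular dataset. The test in Theorem 4 is not designed to be computationally efficient. Theorem 4 also assumes that hidden variables are redrawn at each duel, as with fresh items, fresh annotators or fluctuating form. Hidden covariates which persist across duels create dependence between outcomes, and this may provide additional evidence. Using that dependence, and finding efficient tests, are natural next steps.

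# Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## A Constructing hidden rankings

Write $b^\top(x,y)=b(y,x)$. The quantity $N_p$ is homogeneous and invariant under transposition, and $\sup|b|\le N_2(b)\le N_1(b)$. Moreover,
$$N_p(bb')\le N_p(b)N_p(b'),\qquad N_p\Big(\sum_ib_i\Big)^{1/2}\le\sum_iN_p(b_i)^{1/2},\qquad N_2\Big(\sum_ib_i\Big)\le\sum_iN_2(b_i).\tag{2}$$
For the first inequality, take tensor products of the factors. For the other two, which hold for countable sums, rescale each factorisation so that its two suprema agree, and concatenate.

**Lemma 1.**

(a) *If $b(x,y)=\langle\alpha(x),\beta(y)\rangle$ with $\|\alpha(x)\|_1,\|\beta(x)\|_1\le1/4$ for all $x$, then $(b-b^\top)/2\in\mathcal R_1$.*

(b) *If $a$ is skew-symmetric and $N_p(a)\le1/32$, then $a\in\mathcal R_p$.*

*Proof.* (a) Put $(A\wedge B)(x,y)=A(x)B(y)-B(x)A(y)$. Then $b-b^\top=\sum_s\alpha_s\wedge\beta_s$. Splitting into positive and negative parts gives
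$$\alpha_s\wedge\beta_s=\alpha_s^+\wedge\beta_s^++\alpha_s^-\wedge\beta_s^-+\beta_s^-\wedge\alpha_s^++\beta_s^+\wedge\alpha_s^-.$$
Hence $b-b^\top=\sum_{t\ge1}A_t\wedge B_t$, where $A_t,B_t\ge0$ and $\sum_t(A_t+B_t)\le1$.

Let $\mu_x$ put mass $A_t(x)/2$ at each of $3t+1$ and $-3t+1$, and mass $B_t(x)/2$ at each of $3t$ and $-3t$. Put the remaining mass at $0$.

The four atoms with index $t$ have equal mass above and below all atoms of smaller index, including $0$. Comparisons between different indices therefore cancel. Comparisons between the positive and the negative atoms of one index also cancel. The two positive atoms contribute $(A_t\wedge B_t)/4$ to the advantage, and so do the two negative atoms. The total is $(b-b^\top)/2$.

(b) For $p=1$ this follows from (a). For $p=2$, the power series of the sine and (2) give
$$N_2(\sin(8\pi a))\le\sinh(\pi/4)<1.$$
After adding two coordinates, we can write $\sin(8\pi a(x,y))=\langle\alpha(x),\beta(y)\rangle$ with unit vectors in $\ell_2$. Let $W$ be a standard Gaussian sequence. Set $s_W(x)=\operatorname{sgn}\langle W,\alpha(x)\rangle$ and $t_W(y)=\operatorname{sgn}\langle W,\beta(y)\rangle$, with value $0$ where a series diverges. Since $|8\pi a|\le\pi/4$,
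$$\mathbb E\,s_W(x)t_W(y)=\tfrac2\pi\arcsin\langle\alpha(x),\beta(y)\rangle=16\,a(x,y).$$
For each $W$, apply (a) to the scalar functions $s_W/4$ and $t_W/4$. This construction is measurable in $W$. Its advantage is $(s_W\wedge t_W)/32$, which has mean $a$. ∎

**Proof of Proposition 1.** The relatively open set $\{g>0\}$ is a countable union of open rectangles $U_t\times V_t$, $t\ge1$. Apply Lemma 1(a) with $\alpha_t=2^{-t-2}\mathbf 1_{U_t}$ and $\beta_t=2^{-t-2}\mathbf 1_{V_t}$. Then $b$ is positive on $\{g>0\}$ and zero elsewhere, so $b-b^\top$ has the sign of $g$. ∎

**Proof of Theorem 2.** Put
$$\rho_x=e^{f(x)-\Lambda},\qquad m_x=\frac{2\rho_x}{1+\rho_x}\in[e^{-2\Lambda},1],\qquad q_x=1-m_x.$$
The advantage of the utility model is $a_0(x,y)=(\rho_x-\rho_y)/(\rho_x+\rho_y)$. It belongs to $\mathcal R_1$, through the utility $f(x)$ plus Gumbel noise. Direct calculation gives
$$a_0(x,y)=m_x-m_y+q_xq_y\,a_0(x,y).\tag{3}$$

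Take any $b\in\mathcal R_p$. By increasing transformations, move the utilities representing $b$ into $(1,2)$, and those representing $a_0$ into $(0,1)$. Let item $x$ use the first with probability $m_x$ and the second otherwise, independently across items. By (3), the resulting advantage is
$$m_xm_y\,b+m_xq_y-q_xm_y+q_xq_y\,a_0=a_0+m_xm_y\,b.$$
So this function lies in $\mathcal R_p$. By Lemma 1(b),
$$a_0+r\in\mathcal R_p\quad\text{for every skew-symmetric }r\text{ with }N_p(r)\le e^{-4\Lambda}/32.\tag{4}$$

Iterating (3) gives $a_0=(m_x-m_y)\sum_{j\ge0}(q_xq_y)^j$, so $N_p(a_0)\le4e^{4\Lambda}$ by (2). Let $\tau=\tanh(h/2)$. The Taylor coefficients of $\tanh(z/2)$ are bounded and its constant term vanishes. Hence (2) gives $N_p(\tau)\le CN_p(h)$ when $N_p(h)\le1/4$. The addition formula for $\tanh$ yields
$$a_g-a_0=\tau(1-a_0^2)\sum_{j\ge0}(-a_0\tau)^j.$$
Once $N_p(a_0)N_p(\tau)\le1/4$, (2) gives $N_p(a_g-a_0)\le C_\Lambda N_p(h)$. The theorem now follows from (4). ∎

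## B The RKHS and the positive statements of Theorem 1

Let $\nu<\infty$ and $s=\nu+d/2$. This appendix uses only the upper bound $\hat k_0(\xi)\le C(1+|\xi|^2)^{-s}$. The RBF kernel is therefore covered by taking, say, $\nu=d$. We rescale the covariates so that $\ell=1$, which changes neither $N_p$ nor the RKHS norm.

Take an orthonormal basis $(\psi_\lambda)$ of $L^2(\mathbb R^d)$ made of compactly supported wavelets of regularity greater than $s$. Write $|\lambda|=j\ge0$ for the level, with the scaling functions included in level $0$. We use the following standard facts (Meyer, 1992, Chapters 2 and 3).

- For all $x$, $\sum_{|\lambda|=j}|\psi_\lambda(x)|\le C2^{jd/2}$.
- For $|t|\le s$, $\|\sum_\lambda u_\lambda\psi_\lambda\|_{H^t}^2\asymp\sum_\lambda2^{2|\lambda|t}u_\lambda^2$.
- The projections of a continuous function onto the first $J$ levels converge to it locally uniformly. The same holds for tensor products of these projections.

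**Proof of Theorem 3.** (a) Take a singular value decomposition $S_h=\sum_is_i\,u_i\otimes v_i$, and use the factors $\sqrt{s_i}\,u_i(x)$ and $\sqrt{s_i}\,v_i(y)$. Bessel's inequality gives $\sum_iu_i(x)^2\le k(x,x)\le1$, and likewise for $v_i$. This proves the bound on $N_2$. Applying Cauchy–Schwarz proves the bound on $N_1$.

(b) The space $\mathcal H_k$ embeds continuously in $H^s$. Put $\phi_\lambda=2^{-|\lambda|s}\psi_\lambda$. Then
$$\sup_x\|\phi(x)\|_1\le C\sum_j2^{-j\nu}\le C,$$
and there is a bounded operator $T:\mathcal H_k\to\ell_2$ with $u(x)=\langle Tu,\phi(x)\rangle$. Thus $h(x,y)=\langle\phi(x),D\phi(y)\rangle$, where $D=TS_hT^*$ is skew-symmetric and $\|D\|_{\rm HS}\le C\|h\|_{\mathcal H_{k_E}}$.

We split $D$ in a classical way (cf. Varopoulos, 1974). Discard its zero rows and columns, and order the indices so that the Euclidean row norms satisfy $r_1\ge r_2\ge\cdots$. Then
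$$\sum_{j<i}|D_{ij}|\le\sqrt i\,r_i\le\|D\|_{\rm HS}.$$
Define $\alpha_j(x)=\sum_{i>j}D_{ij}\phi_i(x)$ and $b(x,y)=\sum_j\alpha_j(x)\phi_j(y)$. We have $h=b-b^\top$ and $\|\alpha(x)\|_1\le\|D\|_{\rm HS}\|\phi(x)\|_1$. The claim follows from (2). ∎

**Wavelet blocks of a GPGP.** After rescaling, the domain is $[0,R]^d$ with $R=1/\ell\ge1$. We regard $h$ as a process on $\mathbb R^d\times\mathbb R^d$. It has a continuous version by Kolmogorov's criterion, because
$$\mathbb E\big(h(x,y)-h(x',y)\big)^2\le\|k(\cdot,x)-k(\cdot,x')\|^2_{\mathcal H_k}.$$
Keep only the wavelets whose support meets the domain. At level $j$ there are at most $n_j=CR^d2^{jd}$ of them. Put
$$D_{\lambda\lambda'}=\iint h\,\psi_\lambda\otimes\psi_{\lambda'},\qquad h_{jj'}=\sum_{|\lambda|=j,\ |\lambda'|=j'}D_{\lambda\lambda'}\,\psi_\lambda\otimes\psi_{\lambda'}.$$
Note that $h_{j'j}=-h_{jj'}^\top$.

For bounded, compactly supported $u,v$, the formula for $k_E$ gives
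$$\operatorname{Var}\iint h\,u\otimes v\le\Big(\iint k\,u\otimes u\Big)\Big(\iint k\,v\otimes v\Big)\le C\|u\|_{H^{-s}}^2\|v\|_{H^{-s}}^2.$$
So for $|\lambda'|=j'$, the Gaussian vector $(D_{\lambda\lambda'})_{|\lambda|=j}$ has covariance at most $C2^{-2(j+j')s}I$.

For $j\le j'$, let $\zeta_{jj'}$ be the largest Euclidean norm of these vectors over $|\lambda'|=j'$. Gaussian concentration and a union bound give
$$\mathbb E\zeta_{jj'}\le C2^{-(j+j')s}\big(\sqrt{n_j}+\sqrt{\log n_{j'}}\big)\le\bar\zeta_{jj'}:=C'2^{-(j+j')s}\sqrt{n_j(1+j')}.$$
Factorise $h_{jj'}$ with $\alpha_\lambda(x)=\psi_\lambda(x)$ and $\beta_\lambda(y)=\sum_{\lambda'}D_{\lambda\lambda'}\psi_{\lambda'}(y)$. Then $\|\alpha(x)\|_p\le C2^{jd/2}$ and $\|\beta(y)\|_p\le C2^{j'd/2}n_j^{1/p-1/2}\zeta_{jj'}$. Therefore
$$N_p(h_{jj'})\le C\,\frac{\zeta_{jj'}}{\bar\zeta_{jj'}}\,R^{d/p}\sqrt{1+j'}\;2^{jd/p-(j+j')\nu}.\tag{5}$$
Bounding the largest coefficient instead gives
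$$\mathbb E\sup|h_{jj'}|\le C_R\sqrt{1+j'}\;2^{-(j+j')\nu}.\tag{6}$$
In particular, $h=\sum_{j,j'}h_{jj'}$ almost surely, with absolute and uniform convergence on the domain.

**Positive statement in (b).** By (2), (5) and Jensen's inequality, $N_p(h)^{1/2}$ is bounded by a random variable with mean at most
$$CR^{d/(2p)}\sum_{j\ge0}(1+j)^{1/4}\,2^{j(d/(2p)-\nu)}.\tag{7}$$
The series converges when $\nu>d/(2p)$. By Markov's inequality, $N_p(\varepsilon h)\le c_\Lambda$ with probability at least $1-C(\varepsilon R^{d/p})^{1/2}$. Now apply Theorem 2.

**Positive statement in (a).** For $t>0$ and $j\le j'$, consider the events
$$\big\{\zeta_{jj'}\le t(1+j')^3\bar\zeta_{jj'}\big\}.$$
Each says that a finite-dimensional centred Gaussian vector lies in a symmetric convex neighbourhood of zero, so it has positive probability. By Markov's inequality, the probabilities of their complements are summable over $j\le j'$.

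The Gaussian correlation inequality (Royen, 2014) states that an intersection of symmetric convex sets has centred Gaussian measure at least the product of their measures. Hence all the events hold together with positive probability. On their intersection, (2) and (5) give $N_p(h)\le CtR^{d/p}$ when $\nu>d/(2p)$. Choose $t$ small and apply Theorem 2.

**Upper bound in (c).** Put $\gamma=d/p-2\nu>0$ and
$$h^J=\sum_{\min(j,j')\le J}h_{jj'},$$
which is skew-symmetric. Fix $\eta\in(0,1)$ and choose $J$ with $2^J\asymp\varepsilon^{-(1-\eta)/\gamma}$. Truncating (7) at $J$ bounds $N_p(\varepsilon h^J)^{1/2}$ by a variable with mean at most $C_R(1+J)^{1/4}\varepsilon^{\eta/2}$, which tends to zero.

With probability tending to one, Theorem 2 therefore applies to $\varepsilon h^J$. Then $\Delta_p\le\varepsilon\sup|h-h^J|$. By (6), the right side has mean at most
$$C_R\sqrt{1+J}\;\varepsilon^{1+2\nu(1-\eta)/\gamma}.$$
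Since $1+2\nu/\gamma=d/(d-2p\nu)$ and $\eta$ is arbitrary, this is the required upper bound on $\Delta_p$.

## C Compactness and the proof of Theorem 4

From now on $\mathcal X=[0,1]^d$, and we identify functions that agree almost everywhere.

**Normalisation.** For $b\in\mathcal R_1$, let $H$ be the distribution function of $u(X,Z)$ with $X$ uniform. Replace each utility $U$ by
$$H(U-)+V\big(H(U)-H(U-)\big),$$
where $V$ is a fresh uniform variable absorbed into $Z$. The new utility is uniform on $[0,1]$ when $X$ is uniform. For almost every pair of items, this replacement almost surely preserves strict inequalities, and it breaks ties symmetrically. So $b$ is unchanged. For $b\in\mathcal R_2$, do the same conditionally on $W$. We assume this normalisation below.

**Lemma 2.** *The class $\mathcal R_p$ is compact for the topology generated by the integrals $\iint\varphi\,b$ with $\varphi$ continuous. In particular, it is closed in $L^1$.*

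*Proof.* Let $\Pi$ be the set of laws on $\mathcal X\times[0,1]$ whose two marginals are uniform. It is compact and metrisable under weak convergence. Disintegrating $\pi\in\Pi$ gives $b_\pi\in\mathcal R_1$, and by normalisation every member of $\mathcal R_1$ arises in this way. We have
$$\iint\varphi\,b_\pi=\int\varphi(x,y)\operatorname{sgn}(u-v)\,\pi(dx,du)\,\pi(dy,dv).$$
This is continuous in $\pi$, since $\{u=v\}$ is null for $\pi\otimes\pi$. Thus $\mathcal R_1$ is a continuous image of $\Pi$.

Likewise, $\mathcal R_2$ is the image of the compact set of probability measures $Q$ on $\Pi$ under the continuous map $Q\mapsto\int b_\pi\,Q(d\pi)$. Here a jointly measurable utility is obtained by disintegrating $Q(d\pi)\pi(dx,du)$ over $(\pi,x)$. ∎

**Proof of Theorem 4.** Part (a) follows from Lemma 2, because advantages that agree almost everywhere give the same law of the data.

For (b), take a dense sequence $(\varphi_i)_{i\ge1}$ in the unit ball of $C(\mathcal X^2)$. Let $\hat\theta_i$ be the sample mean of $Y\varphi_i(X,X')$, where $Y=\pm1$ is the outcome of a duel between $X$ and $X'$. Reject if no $b\in\mathcal R_p$ satisfies
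$$\Big|\hat\theta_i-\iint\varphi_ib\Big|\le\sqrt{2N^{-1}\log(2^{i+1}/\alpha)}\quad\text{for all }i.$$
Hoeffding's inequality and a union bound show that this test is valid.

If $a\notin\mathcal R_p$, compactness gives $I$ and $c>0$ such that $\max_{i\le I}|\iint\varphi_i(a-b)|\ge c$ for all $b\in\mathcal R_p$. By the law of large numbers, the power tends to one. ∎

## D Hidden rankings have short descriptions

Let $n$ be the $d$-th power of an integer greater than one, and put $M=\binom n2$. Divide $\mathcal X$ into $n$ equal cubes. In each, draw a point $X_i$ uniformly from the concentric cube of half the side length, independently across cubes. The points are at distance at least $n^{-1/d}/2$ from each other.

Write $\mathbb P_X$ for the law of this design. For nonnegative $\Psi_1$ and nonnegative symmetric $\Psi_2$,
$$\mathbb E_X\frac1n\sum_i\Psi_1(X_i)\le2^d\!\int\Psi_1,\qquad\mathbb E_X\frac1M\sum_{i<j}\Psi_2(X_i,X_j)\le2\cdot4^d\!\iint\Psi_2.\tag{8}$$
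Put $b_X=(b(X_i,X_j))_{i<j}\in\mathbb R^M$. We use the normalised norms
$$|v|_1=\frac1M\sum_{i<j}|v_{ij}|,\qquad|v|_2=\Big(\frac1M\sum_{i<j}v_{ij}^2\Big)^{1/2},$$
so that $|v|_1\le|v|_2$. Below, $\operatorname{dist}$ refers to $|\cdot|_1$.

**Lemma 3.** *Let $p\in\{1,2\}$.*

(i) *For each $n$ and $\delta\in(0,1)$ there is a set $\mathcal N\subset\mathbb R^M$ with $\log|\mathcal N|\le C_d\,n\delta^{-p}$ such that every $b\in\mathcal R_p$ satisfies*
$$\mathbb P_X\big(\operatorname{dist}(b_X,\mathcal N)\le\delta\big)\ge3/4.$$

(ii) *For each $\theta>0$ there are sets $\mathcal N_n\subset\mathbb R^M$, with $\log|\mathcal N_n|\le M$ for large $n$, such that every $b\in\mathcal R_p$ satisfies*
$$\mathbb P_X\big(\operatorname{dist}(b_X,\mathcal N_n)\le\theta n^{-1/p}\big)\ge3/4\quad\text{for all }n\ge n_0(b,\theta).$$

The sets depend neither on $b$ nor on the design. Part (ii), with $\theta$ arbitrarily small, is what settles the critical cases.

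### D.1 Proof for $p=1$

*Step 1: laws as Lipschitz curves.* Let $G$ be the distribution function of a law on $[0,1]$. Its graph, with the jumps filled in, joins $(0,0)$ to $(1,1)$. For each $s\in[0,2]$ it contains exactly one point of the form $(\chi(s),s-\chi(s))$. The function $\chi$ is nondecreasing and $1$-Lipschitz, with $\chi(0)=0$ and $\chi(2)=1$.

Suppose two laws have $\sup|\chi-\tilde\chi|\le\rho$. Taking $s=t+\tilde G(t)$ gives
$$\tilde G(t)\le s-\chi(s)+\rho\le G(t+\rho)+\rho,$$
and the same holds with the laws exchanged.

Now let $U,V$ be independent, and replace their laws by such approximations to obtain independent $\tilde U,\tilde V$. Applying the last inequality to one variable at a time gives
$$\mathbb P(\tilde V\le\tilde U)\le\mathbb P(V\le U+2\rho)+2\rho.$$
Together with its mirror image, this yields
$$\big|\mathbb E\operatorname{sgn}(\tilde U-\tilde V)-\mathbb E\operatorname{sgn}(U-V)\big|\le4\rho+2\,\mathbb P(|U-V|\le2\rho).\tag{9}$$
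For normalised utilities, the last probability integrates over $(x,y)$ to at most $4\rho$. By (8) and Markov's inequality, the following holds with $\mathbb P_X$-probability at least $7/8$: replacing every $\mu_{X_i}$ by any such approximation changes $b_X$ by at most $C\rho$ in $|\cdot|_1$.

*Step 2: coding a curve.* Let $L$ be a positive integer. Consider a $1$-Lipschitz function on $[0,2]$ which starts at zero and has total variation at most $\eta\le1$. Mark the successive times at which it has moved by exactly $1/L$ since the previous mark, starting from time zero. There are at most $\eta L$ marks, and they are at least $1/L$ apart.

For each of the $2L+1$ intervals $[i/L,(i+1)/L)$, record whether it contains an upward mark, a downward mark or none. This record determines the function to within $2/L$. The number of records is at most
$$\sum_{i\le\eta L}\binom{2L+1}{i}2^i\le(6e/\eta)^{\eta L}.\tag{10}$$

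Apply this to $\chi$ with $\eta=1$, and choose one representative law for each record that occurs. Let $\mathcal N$ consist of the advantage arrays of all $n$-tuples of representatives. Then $\log|\mathcal N|\le nL\log(6e)$. Taking $L=\lceil C/\delta\rceil$ and using Step 1 proves (i).

*Step 3: a shorter code for each fixed law.* Let $r=\lceil\sqrt L\rceil$, and let $\chi_r$ be the piecewise linear interpolant of $\chi$ on $r$ equal intervals. Call a law *regular* if $\chi-\chi_r$ has total variation at most $\eta$. The derivative $\chi_r'$ consists of the averages of $\chi'$ over these intervals, so it converges to $\chi'$ in $L^1$. Every fixed law is therefore regular for all large $L$.

Code a regular law by the $r$ slopes of $\chi_r$, rounded down to multiples of $1/L$, and by the record of the $1$-Lipschitz function $\chi-\chi_r$. Laws with the same code have curves within $6/L$ of each other. By (10), there are at most $(L+1)^r(6e/\eta)^{\eta L}$ codes.

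Take $L=\lceil Cn/\theta\rceil$. Form $\mathcal N_n$ as before, using the code of Step 2 for an arbitrary set of at most $\eta n$ items and the shorter code for the others. Then
$$\log|\mathcal N_n|\le n\big[\log2+r\log(L+1)+2\eta L\log(6e/\eta)\big].$$
If $\eta$ is small enough in terms of $\theta$ and $d$, this is at most $M$ for large $n$.

For fixed $b$, the measure of $\{x:\mu_x\text{ is not regular}\}$ tends to zero by dominated convergence. By (8), with probability tending to one, at most $\eta n$ design points have a law that is not regular. Step 1 now proves (ii). ∎

### D.2 Proof for $p=2$

For a bounded set $\mathcal K\subset\mathbb R^M$, define its width by
$$w(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}\frac1M\sum_{i<j}\xi_{ij}v_{ij},$$
with independent standard Gaussians $\xi_{ij}$. Width is additive over Minkowski sums. Sudakov's inequality (Vershynin, 2018, Section 7.4) gives a $\delta$-net $\mathcal N$ of $\mathcal K$ in $|\cdot|_2$ with
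$$\log|\mathcal N|\le CM\,w(\mathcal K)^2/\delta^2.\tag{11}$$

*Step 1: splitting a ranking by scale.* Put $U_i=u(W,X_i,Z_i)$ with independent $Z_i$. For $l\ge0$, let $S^l_{ij}=\operatorname{sgn}(U_i-U_j)$ if $U_i,U_j$ lie in different halves of the same dyadic interval of length $2^{-l}$. Let $S^l_{ij}=0$ otherwise. Then
$$b_X=\sum_{l\ge0}\mathbb E[S^l\mid X].$$

The array $S^l$ takes values in a fixed set of size at most $2^{(l+1)n}$. Let $\mathcal K_l$ be the convex hull of zero and of the nonzero values rescaled to have $|\cdot|_2$-norm one. The bound on the maximum of finitely many Gaussians gives
$$w(\mathcal K_l)\le C\sqrt{(l+1)/n}.$$
We have $\mathbb E[S^l\mid X]\in t_l\mathcal K_l$, where $t_l=\mathbb E\big[|S^l|_2\mid X\big]$.

By normalisation and (8), $\mathbb E|S^l|_2^2\le C2^{-l}$, so $\mathbb E_Xt_l\le C2^{-l/2}$. Markov's inequality and a union bound give a constant $A=A_d$ such that $t_l\le A2^{-l/4}$ for all $l$, with probability at least $7/8$. On this event, for every $l_0\ge0$,
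$$\sum_{l\ge l_0}\mathbb E[S^l\mid X]\in\mathcal K^{(l_0)}:=\sum_{l\ge l_0}A2^{-l/4}\mathcal K_l,\qquad w(\mathcal K^{(l_0)})\le\frac{C}{\sqrt n}\sum_{l\ge l_0}2^{-l/4}\sqrt{l+1}.\tag{12}$$
Taking $l_0=0$ and applying (11) proves (i).

*Step 2: the coarse scales of a fixed crowd.* Fix $\eta>0$. By (12), we can choose $l_0$, independently of $n$ and $b$, so that $w(\mathcal K^{(l_0)})\le\eta/\sqrt n$. Put $L=2^{l_0}$.

The terms with $l<l_0$ compare utilities after rounding them into $L$ equal bins. Their sum has entries
$$\langle\Phi(X_i),T\Phi(X_j)\rangle.$$
Here $\Phi(x)$ is the vector of bin probabilities of item $x$ given $W$, regarded as an element of the separable Hilbert space of square-integrable $\mathbb R^L$-valued functions of $W$. The operator $T$ multiplies by the matrix $(\operatorname{sgn}(s-t))_{s,t\le L}$. Thus $\|\Phi(x)\|\le1$ and $\|T\|\le L$.

Let $P$ project onto the first $r=\lceil\sqrt n\rceil$ vectors of a fixed orthonormal basis. Split this skew-symmetric $n\times n$ matrix as $B_1+B_2$, where
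$$(B_1)_{ij}=\langle P\Phi(X_i),TP\Phi(X_j)\rangle.$$

The entries of $B_1$ are inner products of vectors in $\mathbb R^r$ with norms at most $L$. Round the coordinates of these vectors to multiples of $n^{-3}$. This approximates $B_1$ entrywise to $o(n^{-1/2})$ by a member of a fixed set, whose size has logarithm $O(nr\log n)=o(M)$.

The remainder $B_2$ is skew-symmetric, and
$$\|B_2\|_{\rm tr}\le2L\sqrt n\,\Big(\sum_i\|(I-P)\Phi(X_i)\|^2\Big)^{1/2}.$$
By dominated convergence, $\int\|(I-P)\Phi(x)\|^2dx\to0$ as $n\to\infty$. Hence (8) gives $\|B_2\|_{\rm tr}\le\eta n$ with probability tending to one.

A standard Gaussian skew-symmetric matrix has expected operator norm at most $C\sqrt n$. By trace duality, the skew-symmetric matrices of trace norm at most $\eta n$ form a set of width at most $C\eta/\sqrt n$.

Apply (11), with $\delta=\theta/(2\sqrt n)$, to the sum of this set and $\mathcal K^{(l_0)}$. Let $\mathcal N_n$ be the sum of the resulting net and the set of rounded matrices. Then
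$$\log|\mathcal N_n|\le CM\eta^2/\theta^2+o(M).$$
Choosing $\eta$ small proves (ii). ∎

## E The negative statements of Theorem 1

We use the following eigenvalue bound (Wendland, 2005, Theorem 12.3). If distinct points are at distance at least $q$ from each other, their Gram matrix for $k_0$ has smallest eigenvalue at least
$$c_d\,q^{-d}\inf_{|\xi|\le C_d/q}\hat k_0(\xi).$$
For our design, measured in units of $\ell$, we may take $q=n^{-1/d}/(2\ell)$. The Gram matrix $K$ therefore satisfies $K\succeq\kappa I$ for every realisation of the design, with
$$\kappa=c\quad\text{if }n^{1/d}=\lceil2/\ell\rceil,\qquad\kappa=c_\ell\,n^{-2\nu/d}\quad\text{if }\nu<\infty\text{ and }n^{1/d}\ge1/\ell.\tag{13}$$
Necessarily $\kappa\le1$.

For $B\ge1$, define the event
$$E_B=\Big\{\iint g^2\le B^2/(32\cdot4^d)\Big\}.$$
Markov's inequality gives $\mathbb P(E_B^c)\le C(\Lambda^2+\varepsilon^2)/B^2$.

**Lemma 4.** *There is $\theta_B\in(0,1)$, depending only on $B$, with the following property. Let $\mathcal N\subset\mathbb R^M$ be a fixed set with $\log|\mathcal N|\le M$, and put $t=\theta_B\varepsilon\kappa$. Then on $E_B$, apart from an event of probability at most $8e^{-M}$, the draw $h$ satisfies*
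$$\mathbb P_X\big(\operatorname{dist}((a_g)_X,\mathcal N)>t\big)\ge3/4.$$

*Proof.* Fix the design. The covariance of $h_X$ has entries $K_{ii'}K_{jj'}-K_{ij'}K_{ji'}$, so it is the second compound matrix of $K$. Its eigenvalues are products of two eigenvalues of $K$, and hence are at least $\kappa^2$. In distribution, $g_X$ is therefore $\varepsilon\kappa\xi$ plus an independent vector, with $\xi$ standard Gaussian in $\mathbb R^M$.

Fix $v\in\mathcal N$. Suppose that $|(a_g)_X-v|_1\le t$ and that at least half of the coordinates of $g_X$ lie in $[-B,B]$. Then at least $M/4$ coordinates satisfy both
$$|g_{ij}|\le B\quad\text{and}\quad|\tanh(g_{ij}/2)-v_{ij}|\le4t.$$
These conditions confine $g_{ij}$ to a fixed interval of length at most $16t\cosh^2(B/2)$.

Conditionally on the independent vector, the coordinates are independent. For small $\theta_B$, each falls in its interval with probability at most $e^{-12}$. A union bound over sets of coordinates and over $v\in\mathcal N$ bounds the probability of the supposed event by
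$$2^Me^{-3M}e^M\le e^{-M}.$$

By Fubini's theorem and Markov's inequality, outside a set of draws $h$ of probability $8e^{-M}$, this event has $\mathbb P_X$-probability at most $1/8$. On $E_B$, (8) and Markov's inequality show that more than half of the coordinates leave $[-B,B]$ with $\mathbb P_X$-probability at most $1/8$. Adding these two bounds proves the lemma. ∎

**Negative statement in (a).** Let $\nu\le d/(2p)$, and fix $\varepsilon$, $\ell$ and an integer $B$. By (13), we may take $\kappa=c_\ell n^{-1/p}$ for large $n$. Let $\mathcal N_n$ be the sets of Lemma 3(ii) with $\theta=\theta_B\varepsilon c_\ell$. By Lemma 4 and the Borel–Cantelli lemma, almost surely on $E_B$,
$$\mathbb P_X\big(\operatorname{dist}((a_g)_X,\mathcal N_n)>\theta n^{-1/p}\big)\ge3/4\quad\text{for all large }n.$$
By Lemma 3(ii), no function that agrees almost everywhere with a member of $\mathcal R_p$ has this property. Lemma 2 then gives $\Delta_p>0$. Finally, let $B\to\infty$.

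**A quantitative bound.** Let $\varepsilon\le1$ and $t=\theta_B\varepsilon\kappa$. There is a constant $C_B$ such that, whenever
$$\varepsilon\kappa\ge C_B\,n^{-1/p},\tag{14}$$
the set in Lemma 3(i) with $\delta=t/2$ has $\log|\mathcal N|\le M$.

Suppose that the conclusion of Lemma 4 holds for this set. For every $b\in\mathcal R_p$, the triangle inequality gives $|(a_g)_X-b_X|_1>t/2$ with $\mathbb P_X$-probability at least $1/2$. By (8), $\|a_g-b\|_{L^1}\ge ct$. Hence, under (14),
$$\mathbb P\big(\Delta_p\ge c\,\theta_B\,\varepsilon\kappa\big)\ge1-C/B^2-8e^{-M}.\tag{15}$$

**Negative statement in (b).** Choose $B$ with $C/B^2\le\eta/2$. Take $n^{1/d}=\lceil2/\ell\rceil$, so that $n\asymp\ell^{-d}$ and $\kappa=c$. If $\varepsilon\ell^{-d/p}\ge C_\eta$ with $C_\eta$ large, then (14) holds. Since $\varepsilon\le1$, we also have $n\ge C_\eta^p$, so $8e^{-M}\le\eta/2$. Now apply (15).

**Lower bound in (c).** Fix $\ell$ and $B$, and take $\kappa=c_\ell n^{-2\nu/d}$. Since $2\nu/d<1/p$, condition (14) holds for all sufficiently large $n$. As $\varepsilon\to0$, the smallest admissible $n$ satisfies
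$$n\asymp\varepsilon^{-pd/(d-2p\nu)},$$
and in particular tends to infinity. By (14) and (15),
$$\Delta_p\ge c_{B,\ell}\,\varepsilon^{d/(d-2p\nu)}$$
with probability at least $1-C/B^2-o(1)$. Since $B$ is arbitrary, this matches the upper bound in Appendix B and completes the proof of Theorem 1. ∎
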